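# THE RISK FACTORS AT WHICH A RISK-SENSITIVE AVERAGE OPTIMAL POLICY EXISTS

Claude

*Autonomous unpublished manuscript*

We study the upper-limit risk-sensitive average cost for denumerable Markov control processes that have bounded cost, satisfy the usual compactness-continuity assumptions and are irreducible under every stationary policy. Three sets of risk factors are considered: where the relative discounted values are pointwise bounded, where the optimality inequality has a nonnegative solution, and where an optimal stationary policy exists. We prove that a triple of sets arises in this way if and only if it is increasing, the first two sets are $F_\sigma$ and the third is analytic. Every such triple is realized by an ergodic model with two actions that has no optimal policy of any kind outside the third set.

**1. Introduction and the model.** Jaśkiewicz [11] proved that pointwise boundedness of the relative discounted values, her Condition (**B**), yields a nonnegative solution to the risk-sensitive optimality inequality, and hence an optimal stationary policy. The risk factor $\gamma>0$ is fixed in her theorem. We ask how its hypothesis and its two conclusions can depend on $\gamma$ within one model.

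The two-state example in Section 5 of [11] suggests a simple answer. There, Condition (**B**) and the inequality hold together below a critical risk factor and fail together from that value on. We show that no such pattern is forced, even by irreducibility and ergodicity. For irreducible denumerable models with bounded cost, the two implications of [11] are the *only* relations between the three properties, apart from the descriptive complexity of the sets on which they hold. For instance, Condition (**B**) may hold at every rational $\gamma$ while no optimal policy exists at any irrational $\gamma$. The set of risk factors admitting an optimal policy need not even be Borel.

Earlier work mostly gives sufficient conditions. These involve a small risk factor [7, 13], or coercive costs or Lyapunov functions [2, 3, 8, 10]; see the survey [1]. The closest results are those of Cavazos-Cadena [5, 6]. For irreducible models with the simultaneous Doeblin condition, he obtains the optimality inequality and an optimal stationary policy at every risk factor. Our theorem describes what remains when that condition is dropped, or replaced by positive recurrence. We know of no earlier characterization of any of the three sets.

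The model is specified below. Section 2 derives the necessary conditions and prepares two coding lemmas. Section 3 constructs and solves an auxiliary control problem, from which the main result is deduced in Section 4. Section 5 contains two short examples on the limits of Condition (**B**). An approximation lemma is proved in the Appendix.

An *irreducible model* consists of the following objects:

(i) a denumerable state space $X$ and nonempty compact metric action sets $A(x)$;

(ii) a bounded cost $c(x,a)\ge0$ and transition probabilities $q(x'|x,a)$, both continuous in $a$, such that every stationary policy $f\in F:=\prod_xA(x)$ induces an irreducible chain.

A general policy $\pi$ may be randomized and history dependent. Put
$$J(x,\pi)=\limsup_{n\to\infty}\frac1{\gamma n}\log E_x^\pi\exp\Big\{\gamma\sum_{i<n}c(x_i,a_i)\Big\},\qquad J^*(x)=\inf_\pi J(x,\pi),$$
$$Th(x)=\min_{a\in A(x)}\Big[\gamma c(x,a)+\log\sum_{x'}e^{h(x')}q(x'|x,a)\Big].$$
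For $\beta\in(0,1)$, let $V_\beta$ be the unique bounded solution of $V_\beta=T(\beta V_\beta)$. Write $m_\beta=\inf_xV_\beta(x)$ and $h_\beta=V_\beta-m_\beta$. All these quantities depend on $\gamma$. We define three subsets of $(0,\infty)$:

- $\gamma\in\mathcal B$ if Condition (**B**) holds, that is, $\sup_\beta h_\beta(x)<\infty$ for each $x$;
- $\gamma\in\mathcal I$ if $J^*$ is constant and some $h:X\to[0,\infty)$ satisfies $h+\gamma J^*\ge Th$;
- $\gamma\in\mathcal O$ if some $f\in F$ satisfies $J(x,f)=J^*(x)$ for all $x$.

In this notation, Theorem 1 of [11] and its verification argument give
$$\mathcal B\subset\mathcal I\subset\mathcal O.\tag{1}$$

**2. Preliminaries.** Recall that a subset of $(0,\infty)$ is *analytic* if it is the projection of a closed subset of $(0,\infty)\times\mathbb N^{\mathbb N}$. Projections of Borel sets along Polish spaces are analytic, and some analytic sets are not Borel [12, Section 14].

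LEMMA 1. *For any states $x,x'$ of an irreducible model there is an integer $N$ with the following property. If $\gamma>0$, $\beta\in(0,1]$, $l\ge0$ and $h:X\to[0,\infty)$ satisfy $h+l\ge T(\beta h)$, then*
$$\beta^Nh(x')\le h(x)+Nl+\log N.$$

PROOF. The maps $f\mapsto P_x^f(x_n=x')$ are lower semicontinuous. Hence the sets $\{f:\max_{n\le N}P^f_x(x_n=x')>1/N\}$ form an increasing open cover of the compact space $F$. Fix $N$ for which this set equals $F$.

Let $f$ attain the minimum in $T(\beta h)$. Since $c\ge0$, Jensen's inequality for the power $\beta^n$ gives
$$e^{\beta^nh(x_n)+l}\ge E^f_x\big[e^{\beta^{n+1}h(x_{n+1})}\,\big|\,x_n\big].$$
Thus $e^{h(x)+nl}\ge E_x^fe^{\beta^nh(x_n)}$ for all $n$. A suitable $n\le N$ gives the claim. □

We have $h_\beta+(1-\beta)m_\beta=T(\beta h_\beta)$ and $0\le(1-\beta)V_\beta\le\gamma\|c\|$. Therefore, by Lemma 1, it suffices to check Condition (**B**) at one state.

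PROPOSITION 1. *In an irreducible model, $\mathcal B$ and $\mathcal I$ are $F_\sigma$ sets and $\mathcal O$ is analytic.*

PROOF. Fix a state $\bar x$. The function $V_\beta(x)$ is Lipschitz in $\gamma$, uniformly in $x$. So $h_\beta(\bar x)$ is continuous in $\gamma$, and $\mathcal B=\bigcup_k\bigcap_\beta\{\gamma:h_\beta(\bar x)\le k\}$ is $F_\sigma$.

The functions $\gamma J(x,\pi)$, and hence $\gamma J^*(x)$, are $\|c\|$-Lipschitz in $\gamma$. Let $\mathcal I_k$ consist of those $\gamma\in\mathcal I$ that admit a solution with $h(\bar x)\le k$. Suppose $\gamma_n\in\mathcal I_k$ and $\gamma_n\to\gamma>0$. The corresponding solutions are pointwise bounded by Lemma 1. Along a subsequence they converge pointwise, and so do their minimizing selectors. Fatou's lemma gives $\gamma\in\mathcal I_k$. Hence $\mathcal I=\bigcup_k\mathcal I_k$ is $F_\sigma$.

Finally, $J(x,f)$ is a Borel function of $(\gamma,f)$. The set $\mathcal O$ is the projection of the Borel set $\{(\gamma,f):J(\cdot,f)=J^*\}$. □

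For the converse we need random costs whose exponential moments depend on $\gamma$ in a prescribed way. Let $D=\mathbb Q\cap[1,3]$. For a probability $\nu$ on $D$, write $\Lambda_\nu(\gamma)=\log\sum_d\nu(d)e^{\gamma d}$. Fix a strictly positive probability $\mu$ on $D$ and put $\Lambda=\Lambda_\mu$. A *slope* is a function $\Lambda_\nu-\Lambda$ with $\nu$ strictly positive.

For a small $\varepsilon>0$, let
$$\omega(\gamma)=\varepsilon(e^{3\gamma}-e^{2\gamma})e^{-\Lambda(\gamma)}.$$
This function is positive on $(0,\infty)$, is bounded by $\varepsilon/\mu(3)$ and extends continuously to $[0,\infty]$. Let $\mathcal R$ be the space of finite sums $R(\gamma)=\sum_ra_re^{-r\gamma}$ with $r\in\mathbb Q\cap[0,1]$. Then $\log(1+\omega R)=\Lambda_\nu-\Lambda$ for
$$\nu=\mu+\varepsilon\sum_ra_r(\delta_{3-r}-\delta_{2-r}),\tag{2}$$
provided that this measure is strictly positive. We may therefore fix $\varepsilon$ so that $\omega\le1/4$ and
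$$\theta^\pm=\log(1\pm\omega),\qquad\theta^y=\log\big(1+\omega\,(e^{-\gamma/2}-y)^2\big),\quad y\in[0,1],$$
are all slopes. Note that
$$0\le\theta^y\le\theta^+\le\omega,\qquad-2\theta^+\le\theta^-\le-\omega.\tag{3}$$

LEMMA 2. *Let $C\subset(0,\infty)$ be $F_\sigma$. There are slopes $\vartheta_j$ and integers $N_j\ge3$, $j\ge1$, such that $g_j:=N_j\vartheta_j/\theta^+$ extends to a continuous map $[0,\infty]\to[-3,1]$, and:*

(a) *if $\gamma\in C$, then $g_j(\gamma)\ge0$ for all large $j$;*

(b) *if $\gamma\in(0,\infty)\setminus C$, then $g_j(\gamma)\le-2$ for infinitely many $j$.*

PROOF. Write $(0,\infty)\setminus C=\bigcap_mG_m$ with $G_m\subset(0,\infty)$ open and decreasing. For each $m$, choose countably many continuous functions with values in $[0,1]$ and compact supports in $G_m$, such that at each point of $G_m$ only finitely many are nonzero and at least one equals $1$. List the members of all these families as $\chi_1,\chi_2,\dots$, keeping repetitions and adding zero functions if necessary. Then $\chi_j(\gamma)=0$ eventually if $\gamma\in C$, and $\chi_j(\gamma)=1$ infinitely often otherwise.

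The ratio $\omega/\theta^+$ extends to a positive continuous function on $[0,\infty]$. By Lemma A in the Appendix, some $R\in\mathcal R$ satisfies
$$-3\chi_j<R\omega/\theta^+<1-3\chi_j\quad\text{on }[0,\infty].$$
For large $N_j$, the function $\vartheta_j=\log(1+\omega R/N_j)$ is a slope by (2). As $N_j\to\infty$, the continuous functions $N_j\vartheta_j/\theta^+$ converge uniformly to $R\omega/\theta^+$. So we can achieve $-3\chi_j\le g_j\le1-3\chi_j$. □

Next we code analytic sets by a tree. Let
$$\Omega=\{\alpha\in\{0,1\}^{\mathbb N}:\alpha_{3i}=0\text{ for all }i\ge1\}.$$
Its elements are *branches*. Their finite prefixes $\alpha|n$ are *nodes*, and the empty word $\varnothing$ is the *root*. Put
$$y(\alpha)=\sum_{i\ge1}\alpha_{3i-2}2^{-i},\qquad t(\alpha)=-2\log y(\alpha),\qquad\xi(\alpha)=(\alpha_{3i-1})_{i\ge1}.$$
The map $(t,\xi)$ is a continuous surjection onto $[0,\infty]\times\{0,1\}^{\mathbb N}$.

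Let $w$ be a node of length $n$. On the branches through $w$, the values of $y$ fill an interval of length $2^{-\lceil n/3\rceil}$. Denote its midpoint by $y(w)$, and the corresponding set of values of $t$ by $\Delta(w)$. If $t(\alpha)=\gamma$, then
$$\sum_{n\ge0}\theta^{y(\alpha|n)}(\gamma)\le\frac{\omega(\gamma)}4\sum_{n\ge0}4^{-\lceil n/3\rceil}=\frac{\omega(\gamma)}2.\tag{4}$$

LEMMA 3. *Let $O\subset(0,\infty)$ be analytic. There is a set $W$ of nodes such that $k(\alpha):=1+\#\{n:\alpha|n\in W\}$ satisfies, for each $\gamma>0$:*

(a) $\sup\{k(\alpha):t(\alpha)=\gamma\}=\infty$;

(b) *some branch has $t(\alpha)=\gamma$ and $k(\alpha)=\infty$ if and only if $\gamma\in O$.*

PROOF. The space $\mathbb N^{\mathbb N}$ embeds in $\{0,1\}^{\mathbb N}$ as a $G_\delta$ set. Hence $O$ is the projection of a $G_\delta$ subset of $[0,\infty]\times\{0,1\}^{\mathbb N}$. Its preimage under $(t,\xi)$ is a set $\Gamma=\bigcap_m\Gamma_m$, with $\Gamma_m$ open and decreasing, and $t(\Gamma)=O$.

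Among the nodes of length at least $m$ whose branches all lie in $\Gamma_m$, let $W_m$ be the minimal ones. A branch has exactly one prefix in $W_m$ if it belongs to $\Gamma_m$, and none otherwise. So it has infinitely many prefixes in $\bigcup_mW_m$ exactly when it belongs to $\Gamma$.

To obtain $W$, add to this union, for every $i\ge1$, the nodes with length in $[3i+2,4i+2]$ whose $\xi$-digits begin with $i$ ones followed by a zero. Each branch gains only finitely many prefixes, so (b) holds. The added nodes give (a). □

For a node $w$, we let $k(w)$ be one plus the number of its prefixes in $W$.

**3. An auxiliary control problem.** Throughout this section, $B\subset I\subset O\subset(0,\infty)$ are given, with $B$ and $I$ of type $F_\sigma$ and $O$ analytic. Take $(\vartheta_j,N_j,g_j)$ from Lemma 2 with $C=I$, take $(\vartheta'_j,N'_j,g'_j)$ from Lemma 2 with $C=B$, and take $W$ from Lemma 3.

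We build a controlled chain on a denumerable set $S$ of *sites*. Each site $v$ carries a slope $\theta_v$, which acts as its cost. The controller descends the tree, and the branch she follows encodes a guess $t(\alpha)$ of the risk factor. A wrong guess is expensive, and so is giving up. If she guesses correctly but $\gamma\notin I$, she meets rare cost peaks, whose relative size tends to $1/k(\alpha)$.

Let $s_n=(n+1)^{-2}$. Choose integers $n_1<n_2<\cdots$ with $n_j\ge j^3$ so large that $g_j$ oscillates by at most $1$ on $\Delta(w)$ for every node $w$ of length $n_j$, and that
$$b_j:=(s_{n_j}-s_{n_j+1})\rho_j\ge e^{-n_j/j^2},\qquad\text{where }\rho_j:=\frac{2^{-j-1}}{(N_j+1)n_j}.\tag{5}$$

The sites are an *origin* $o$ with slope $\theta^-$, the nodes $w$ with slopes $\theta^{y(w)}$, and the sites of the disjoint corridors listed below. A *corridor* is a finite string of sites that is traversed deterministically and then leads to $o$.

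- For $n\ge0$, the $n$th *penalty corridor* has $32/s_n$ sites of slope $\theta^+$.
- A node $w$ of length $n_j$ has a *hill* if $g_j\le-1$ on $\Delta(w)$. The hill consists of $m(w)=\lceil n_j/\min\{j,k(w)\}\rceil$ sites of slope $\theta^+$, followed by $N_jn_j$ sites of slope $\vartheta_j$.
- For $j\ge1$, the $j$th *slide* has $M_j^2$ sites of slope $\vartheta'_j$, where $M_j=(jN'_j)^2$.

All corridor slopes lie between $-\theta^+$ and $\theta^+$, and $|\theta_v|\le1$ for every site. At any $\gamma\in\Delta(w)$, the slopes in the hill of $w$ have a nonpositive sum. By Lemma 2 and the choice of $n_j$,
$$\text{a branch with }t(\alpha)=\gamma\text{ has infinitely many hills if and only if }\gamma\notin I.\tag{6}$$

Decisions are made only at nodes, where the actions are $0$ and $1$. Suppose action $a$ is taken at a node $w$ of length $n$.

- If $wa$ is a node, the process *advances* to $wa$ with probability $s_{n+1}/s_n$. Otherwise it drops out of the tree. If $w$ has a hill (so $n=n_j$), a process that drops out enters this hill with probability $\rho_j$. In all other cases of dropping out it moves to $o$.
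- If $wa$ is not a node, the controller *quits*, and the process enters the $n$th penalty corridor.

Consider a history ending at a node $w$ of length $n$. While the process advances, the further history is determined by the actions. Multiplying action probabilities, we see that any policy induces a distribution $\lambda$ on *plans*. A plan is either a branch through $w$, or a finite sequence of advances followed by quitting. The plan may be regarded as drawn beforehand. The process then reaches its node of length $i$ with probability $s_i/s_n$.

Consequently, before $o$ is hit, the mean time in the tree is at most $\sum_{i\ge n}s_i/s_n$, and the mean time in hills is at most $1/2$. Moreover,
$$\text{the mean time in penalty corridors equals }32\,\lambda(\text{finite plans})/s_n.\tag{7}$$
Thus, for each site $v$, there is a number $K_v\ge1$ that bounds the mean time to hit $o$ from $v$ under all policies. The policy that always takes action $1$ leaves the tree within three steps. We enlarge $K_v$ so that it bounds the hitting time *surely* under that policy.

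It remains to define the transitions from $o$. Choose $p_v>0$, $v\in S$, such that
$$\sum_vp_vK_ve^{K_v}\le1/4.\tag{8}$$
From $o$, the process jumps to $v$ with probability $p_v$. The remaining mass, which exceeds $1/2$, is added to the probability of moving to the root.

Let $v_0,v_1,\dots$ be the successive sites and $\tau=\min\{n\ge1:v_n=o\}$. Under every policy,
$$E_o\tau\le K:=K_\varnothing+2,\qquad E_o\,\#\{n<\tau:v_n\text{ lies in a hill or a slide}\}\le1.\tag{9}$$

For the rest of this section we fix $\gamma>0$ and evaluate all slopes at $\gamma$. Put
$$H_n=\sum_{i<n}\theta_{v_i},\qquad r(v,\pi)=\limsup_{n\to\infty}\frac1n\log E_v^\pi e^{H_n},\qquad U_\eta^\pi(v)=\sum_{n\ge0}E_v^\pi e^{H_n-\eta n}.$$
By the root test, $r(v,\pi)\le\eta$ if $U^\pi_\eta(v)$ is finite, and $r(v,\pi)\ge\eta$ if it is infinite.

LEMMA 4. *Let $t(\alpha)=\gamma$. Let $f$ be the stationary policy that follows $\alpha$ on its prefixes and takes action $1$ at all other nodes. Then $U^f_\eta$ is finite on $S$ if $\eta>\theta^+/k(\alpha)$, and also if $\eta=0$ and $\gamma\in I$.*

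PROOF. Splitting at the returns to $o$, we get $U_\eta^f(o)=\Psi\sum_{i\ge0}\Phi^i$, where
$$\Phi=E_o^fe^{H_\tau-\eta\tau},\qquad\Psi=E_o^f\sum_{n<\tau}e^{H_n-\eta n}.$$
If $v_1$ is a prefix of $\alpha$, the excursion visits only prefixes of $\alpha$ and possibly one of their hills. By (4), $H_\tau\le\theta^-+\omega/2$. Any other value $v_1=v$ has probability $p_v$, and then $H_\tau\le\theta^-+\omega K_v$. Since $e^{\omega K_v}\le1+\omega K_ve^{K_v}$, inequalities (3) and (8) give
$$\Phi\le e^{-\omega}\big(e^{\omega/2}+\omega/4\big)\le e^{-\omega/4}<1.$$

Excursions of the second kind contribute at most $\sum_vp_v(K_v+1)e^{K_v}<\infty$ to $\Psi$. On those of the first kind, $e^{H_n-\eta n}\le1$ outside hills. Inside the hill of $\alpha|n_j$,
$$e^{H_n-\eta n}\le\exp\{m(\alpha|n_j)\theta^+-\eta n_j\}.$$
The right-hand side is bounded in $j$. In the first case of the lemma this is because $m(\alpha|n_j)/n_j\to1/k(\alpha)$, and in the second it follows from (6). As $E_o\tau<\infty$, we get $\Psi<\infty$.

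Finally, $U^f_\eta(o)\ge e^{\theta^--\eta}p_vU^f_\eta(v)$ for every $v$. □

We turn to lower bounds. For a branch $\alpha$ and $\eta\in\mathbb R$, let $Q(\alpha,\eta)$ be the supremum of the numbers
$$s_n\exp\Big\{\sum_{i<n}\theta_{\alpha|i}-\eta n\Big\},\qquad n\ge0,\tag{10}$$
and of the numbers
$$b_j\exp\{m(w)\theta^+-\eta(n_j+1+m(w))\},\qquad w=\alpha|n_j\text{ has a hill}.\tag{11}$$
Each number corresponds to a different path from the root under the plan $\alpha$: one that stays in the tree, or one that climbs to the top of a hill. The number is at most the probability of that path times its weight $e^{H_n-\eta n}$. The function $Q$ is Borel in $\alpha$ and nonincreasing in $\eta$.

LEMMA 5. *For every branch $\alpha$:*

(a) $Q(\alpha,\eta)=\infty$ *for all $\eta<0$;*

(b) $Q(\alpha,0)=\infty$ *if $\gamma\notin I$;*

(c) $Q(\alpha,\eta)=\infty$ *for some $\eta>0$ if $\gamma\notin O$.*

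PROOF. Part (a) follows from (10), since nodes have nonnegative slopes.

If $t(\alpha)\ne\gamma$, then $\theta_{\alpha|i}\to\theta^{y(\alpha)}(\gamma)>0$. So (10) is unbounded for all small $\eta\ge0$, which gives (b) and (c) in this case.

Now let $t(\alpha)=\gamma\notin I$ and $\eta\ge0$. By (5) and (6), for infinitely many $j$ the number (11) is defined and is at least
$$\exp\Big\{n_j\Big(\frac{\theta^+}{\min\{j,k(\alpha)\}}-\frac1{j^2}-3\eta\Big)\Big\}.$$
For $\eta=0$ this is unbounded, since $n_j\ge j^3$. If $\gamma\notin O$, then $k(\alpha)<\infty$ by Lemma 3, and the expression is also unbounded for $\eta=\theta^+/(4k(\alpha))$. □

LEMMA 6. *Suppose the process starts at $o$ and, if $v_1=\varnothing$, follows an almost surely finite plan. Then $E_oH_\tau\ge\theta^+$.*

PROOF. By (7), the mean time in penalty corridors is at least $16$. Negative slopes occur only at $o$ and in hills and slides. By (3) and (9), $E_oH_\tau\ge(16-2-1)\theta^+$. □

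Write $P_a$ for the transition operator on $S$ under action $a$. Let $z_\beta$ be the unique bounded solution of
$$z_\beta(v)=\theta_v+\beta\min_a\log P_ae^{z_\beta}(v).\tag{12}$$
It satisfies $|z_\beta|\le1/(1-\beta)$.

PROPOSITION 2. (a) *For every site $v$, $\inf_\pi r(v,\pi)=0$. If $\gamma\in O$, one stationary policy attains this infimum at all sites. If $\gamma\notin O$, then $r(v,\pi)>0$ for all $v$ and $\pi$.*

(b) *There is a function $U:S\to[1,\infty)$ with*
$$U(v)\ge e^{\theta_v}\min_aP_aU(v),\qquad v\in S,\tag{13}$$
*if and only if $\gamma\in I$.*

(c) $\sup_\beta\,[z_\beta(o)-\inf_vz_\beta(v)]<\infty$ *if and only if $\gamma\in B$.*

PROOF. (a) Let $\eta_0\le0$, and suppose that each branch $\alpha$ has $Q(\alpha,\eta)=\infty$ for some $\eta>\eta_0$. We claim that $r(v,\pi)>\eta_0$ for all $v$ and $\pi$.

Assume first that some finite history of positive probability ends at the root and induces a plan distribution with $\lambda(\Omega)>0$. By monotonicity, there is a single $\eta>\eta_0$ with $\lambda\{Q(\cdot,\eta)=\infty\}>0$. The continuations of this history contribute to $U^\pi_\eta(v)$ at least a positive multiple of $\int_\Omega Q(\alpha,\eta)\,\lambda(d\alpha)=\infty$. Hence $r(v,\pi)\ge\eta$.

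Otherwise, Lemma 6 applies, conditionally on the past, at each of the successive visits $\tau_1<\tau_2<\cdots$ to $o$. Take $\eta=\theta^+/K$. By (9) and Jensen's inequality, the positive sequence $E_v^\pi e^{H_{\tau_i}-\eta\tau_i}$ is nondecreasing. Thus $U^\pi_\eta(v)=\infty$ and $r(v,\pi)\ge\eta>0$. This proves the claim.

By Lemma 5(a), the claim applies to every $\eta_0<0$, so $r\ge0$. By Lemma 5(c), it applies to $\eta_0=0$ when $\gamma\notin O$. The required upper bounds follow from Lemmas 3 and 4.

(b) If $\gamma\in I$, take $U=U_0^f$ from Lemma 4. It satisfies $U(v)=1+e^{\theta_v}P_{f(v)}U(v)$.

Now let $\gamma\notin I$, and suppose that $U$ exists. Let $f$ attain the minimum in (13). Under $f$, the process $e^{H_n}U(v_n)$ is a nonnegative supermartingale. If the plan of $f$ from the root is a branch $\alpha$, then $U(\varnothing)\ge Q(\alpha,0)=\infty$. If that plan is finite, then optional stopping and Lemma 6 give
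$$U(o)\ge U(o)E^f_oe^{H_\tau}\ge U(o)e^{\theta^+}.$$
Both conclusions are impossible.

(c) Let $\gamma\in B$. Since also $\gamma\in I$, Lemma 2(a) shows that only finitely many sites have negative slope. Each of them is $o$ or lies in a corridor. If such a site $v$ is $L$ steps from $o$, then
$$z_\beta(v)\ge-L+\beta^Lz_\beta(o)\ge z_\beta(o)-2L.$$
At every other site, $z_\beta(v)\ge\beta\zeta$, where $\zeta=\inf z_\beta$. Hence $\zeta\ge\min\{z_\beta(o)-C,\beta\zeta\}$, with $C$ independent of $\beta$. It follows that $\zeta\ge\min\{z_\beta(o)-C,0\}$.

With $U$ from (b), the nonnegative function $\log U$ is a supersolution of (12). Iterating (12) from zero, we get $z_\beta\le\log U$. Therefore $z_\beta(o)-\zeta\le\max\{C,\log U(o)\}$.

For the converse, we first show that, for any $\gamma$,
$$z_\beta(o)\ge-4-4\log M\qquad\text{if }\beta=1-1/M,\ M\ge2.\tag{14}$$
Let $f$ attain the minimum in (12). Consider the path that moves from $o$ to the root and then follows $f$ without dropping out. If $f$ quits, the path continues through the penalty corridor to $o$. Let $L\le\infty$ be its length.

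Suppose $L\le M$. Jensen's inequality in (12) and optional stopping yield
$$(1-E^f_o\beta^\tau)\,z_\beta(o)\ge E_o^f\sum_{i<\tau}\beta^i\theta_{v_i}.$$
Since $\beta^M\ge1/4$, the count in Lemma 6 bounds the right-hand side below by $(16/4-3)\theta^+$. So $z_\beta(o)\ge0$.

Suppose $L>M$. All slopes along the path, except at $o$, are nonnegative. The transition at time $0$ has probability at least $1/2$, and the one at time $i\ge1$ has probability at least $e^{-2/i}$. Keeping only these transitions in (12), we obtain
$$(1-\beta^L)z_\beta(o)\ge-2-2\sum_{i\ge1}\beta^i/i=-2-2\log M.$$
As $\beta^L\le1/2$, this proves (14).

Now let $\gamma\notin B$. For infinitely many $j$ we have $\vartheta_j'\le-2\theta^+/N_j'$. For such $j$, take $M=M_j$ and let $v$ be the first site of the $j$th slide. Then
$$z_\beta(v)=M(1-\beta^{M^2})\vartheta'_j+\beta^{M^2}z_\beta(o)\le M\vartheta'_j+2Me^{-M}\le1-2j\sqrt M\,\theta^+.$$
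Together with (14), this shows that $z_\beta(o)-z_\beta(v)\to\infty$ along these $j$. □

**4. The possible sets of risk factors.** We can now state the main result.

THEOREM 1. *For subsets $B,I,O$ of $(0,\infty)$, the following are equivalent:*

(a) *some irreducible model has $(\mathcal B,\mathcal I,\mathcal O)=(B,I,O)$;*

(b) *$B\subset I\subset O$, the sets $B$ and $I$ are $F_\sigma$, and $O$ is analytic.*

*When* (b) *holds, the model can be chosen so that:*

(i) *each state has at most two actions, and $1\le c\le3$;*

(ii) *every stationary policy induces an aperiodic positive recurrent chain;*

(iii) *$J^*(x)=\Lambda(\gamma)/\gamma$ for all $x$ and all $\gamma>0$;*

(iv) *for $\gamma\notin O$, $J(x,\pi)>J^*(x)$ for every state $x$ and every policy $\pi$.*

REMARK 1. (a) The optimal cost in (iii) is real analytic in $\gamma$ and is the same for all triples. It therefore reveals nothing about any of the three sets.

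(b) The choice $O=\varnothing$ gives an ergodic model with no optimal policy at any risk factor. Its classical risk-neutral relative is the ergodic model of Fisher and Ross [9], which has no optimal *stationary* policy.

(c) The idea of building a system to fit a prescribed set of parameters is familiar from work on equilibrium states [4, 16]. For complicated phase diagrams of countable Markov shifts, see [15]. No results from these papers are used here.

PROOF OF THEOREM 1. By (1) and Proposition 1, (a) implies (b).

Assume (b), and take the controlled chain of Section 3, with transition probabilities $P(v'|v,a)$. For each site, choose a strictly positive probability $\nu_v$ on $D$ with $\Lambda_{\nu_v}=\Lambda+\theta_v$. Let $X=S\times D$, give $(v,d)$ the actions of $v$, and put
$$c((v,d),a)=d,\qquad q((v',d')|(v,d),a)=P(v'|v,a)\,\nu_{v'}(d').$$
This model does not depend on $\gamma$, and (i) holds. We call $d$ the *mark* of the state $(v,d)$.

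Under any policy, the sites and actions evolve as they do under a randomized policy of the auxiliary problem. So the site $o$ is reached almost surely. From $(o,d)$, every state can be reached in one step. By (9), the mean return time to $(o,d)$ is at most $K/\nu_o(d)$. This proves irreducibility and (ii).

Fix $\gamma$, a policy $\pi$ and an initial state $(v,d)$. Let $\widetilde E$ denote expectation under $\pi$ when each $\nu_{v'}$ is replaced by the tilted law $\nu_{v'}(d')\exp\{\gamma d'-\Lambda_{\nu_{v'}}(\gamma)\}$. For $n\ge1$,
$$E^\pi_{(v,d)}\exp\Big\{\gamma\sum_{i<n}d_i\Big\}=e^{\gamma d-\Lambda_{\nu_v}(\gamma)}\,e^{n\Lambda(\gamma)}\,\widetilde Ee^{H_n}.$$
Tilting does not change the transition law of the sites. Hence
$$\gamma J((v,d),\pi)=\Lambda(\gamma)+r(v,\pi')$$
for some randomized policy $\pi'$ of the auxiliary problem. If $\pi$ ignores the marks, we can take $\pi'=\pi$. Proposition 2(a) now gives (iii), (iv) and $\mathcal O=O$.

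Suppose $h\ge0$ satisfies $h+\Lambda(\gamma)\ge Th$, and put $U(v)=\sum_d\nu_v(d)e^{h(v,d)}\ge1$. The inequality at any state $(o,d)$ shows that $U$ is finite. Exponentiating the inequality at $(v,d)$ and averaging over $d$ gives (13). Conversely, if $U\ge1$ satisfies (13), then
$$h(v,d)=\gamma d-\Lambda_{\nu_v}(\gamma)+\log U(v)+2\gamma$$
is nonnegative and satisfies $h+\Lambda(\gamma)\ge Th$. By Proposition 2(b), $\mathcal I=I$.

Finally, put
$$Z(v)=\log\sum_d\nu_v(d)e^{\beta V_\beta(v,d)},\qquad Y(v)=\min_a\log P_ae^Z(v).$$
Then $0\le Y\le3\gamma/(1-\beta)$, and
$$V_\beta(v,d)=\gamma d+Y(v),\qquad Z(v)=\Lambda_{\nu_v}(\beta\gamma)+\beta Y(v).$$
Thus $|V_\beta(v,d)-Z(v)|\le6\gamma$. The function $z_\beta+\Lambda(\gamma)/(1-\beta)$ solves the same $\beta$-contractive equation as $Z$, with $\Lambda_{\nu_v}(\gamma)$ in place of $\Lambda_{\nu_v}(\beta\gamma)$. These two terms differ by at most $3\gamma(1-\beta)$. Consequently,
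$$\Big|V_\beta(v,d)-\frac{\Lambda(\gamma)}{1-\beta}-z_\beta(v)\Big|\le9\gamma.$$
By Proposition 2(c), $h_\beta(o,d)$ is bounded in $\beta$ exactly when $\gamma\in B$. Since Condition (**B**) can be checked at one state, $\mathcal B=B$. □

**5. A discussion.** In [11], Condition (**B**) is described as necessary for the optimality inequality, on the evidence of an example. Theorem 1 with $B=\varnothing$ and $I=O=(0,\infty)$ shows that it is not necessary in the literal sense. In the other direction, the choice $B=I=O=(0,\infty)\setminus\{1\}$ shows that assuming (**B**) at all other risk factors does not give an optimal policy at $\gamma=1$.

Two actions are needed in Theorem 1, since a model with one action has $\mathcal O=(0,\infty)$. Also, (ii) cannot be strengthened to the simultaneous Doeblin condition, under which the mean hitting time of some state $x'$ is bounded over all initial states $x$ and all $f\in F$. In that case Markov's inequality makes $N$ in Lemma 1 independent of $x$. Taking the infimum over $x$ then bounds $h_\beta(x')$, so all three sets equal $(0,\infty)$, in agreement with [5, 6].

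We close with two elementary examples that limit other possible improvements of [11]. The first shows that the bound in (**B**) cannot be replaced there by any divergent bound, however slow. It adapts the familiar risk-neutral ladder examples [14, Chapter V]. The model is not irreducible, which [11] does not require.

EXAMPLE 1. Let $\psi:(0,1)\to[1,\infty)$ tend to infinity as $\beta\to1$. Choose numbers $\epsilon_k\in(0,1]$ decreasing to $0$ such that $\epsilon_k\le1-\beta$ whenever $\psi(\beta)\le k$.

The dynamics are deterministic. The state $(k,n)$, $k\ge1$, $n\ge0$, has cost $\epsilon_k$ and two actions. One leads to $(k,n+1)$. The other leads through $n+1$ additional states of cost $1$ to $(k+1,0)$.

From any state $x$, a level $k$ or higher can be reached in at most $C_x+2k$ steps and then kept forever. Hence $J^*=0$. Taking $k=\lceil\psi(\beta)\rceil$, we also get
$$h_\beta(x)\le V_\beta(x)\le\gamma\,\big(C_x+3+2\psi(\beta)\big).$$

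Let $\Sigma_n$ be the total cost of the first $n$ steps. A path that settles at level $k$ has $\Sigma_n/n\to\epsilon_k$. Any other path has $\limsup\Sigma_n/n\ge1/2$. So for each policy and initial state there is $\eta>0$ such that, with positive probability, $\Sigma_n>\eta n$ infinitely often. By the Borel–Cantelli lemma,
$$\sum_ne^{-\gamma\eta n}E_x^\pi e^{\gamma\Sigma_n}\ge\sum_nP_x^\pi(\Sigma_n>\eta n)=\infty.$$
Thus $J(x,\pi)\ge\eta$, and no policy is optimal for any $\gamma>0$.

The second example confirms the conjecture at the end of [11] that Condition (**B**) does not yield the optimality *equation* $h+l=Th$. Its renewal mechanism is standard, and related examples appear in [5, 6]. We record it because (**B**) is easy to check at all risk factors at once.

EXAMPLE 2. Let $X=\{0,1,\dots\}$, with a single action. For $n\ge1$, put $q(n-1|n)=1$ and $c(n)=1$. Put $c(0)=0$, and let $q(n|0)$ be proportional to $(n+1)^{-3}$, $n\ge0$. The chain is ergodic, and
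$$V_\beta(n)-V_\beta(0)=(1-\beta^n)\Big(\frac\gamma{1-\beta}-V_\beta(0)\Big)\in[0,\gamma n].$$
So (**B**) holds for every $\gamma>0$. A real solution $(l,h)$ of the equation would satisfy $h(n)=h(0)+n(\gamma-l)$, and hence
$$e^l=\sum_nq(n|0)e^{n(\gamma-l)}.$$
The right-hand side is infinite if $l<\gamma$, and is at most $1<e^l$ if $l\ge\gamma$. Therefore no solution exists for any $\gamma>0$.

## APPENDIX

The following is a simple special case of the Müntz approximation theorem.

LEMMA A. *The space $\mathcal R$ is uniformly dense in $C[0,\infty]$.*

PROOF. Substitute $u=e^{-\gamma}$. Let $\sigma$ be a finite signed measure on $[0,1]$ that annihilates the constant $1$ and all powers $u^r$ with $r\in\mathbb Q\cap(0,1]$. The function $r\mapsto\int_{(0,1]}u^r\,d\sigma$ is holomorphic for $\operatorname{Re}r>0$, so it vanishes identically. Hence $\sigma$ annihilates all polynomials, and $\sigma=0$. The Hahn–Banach theorem completes the proof. □
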